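# On the residual empirical process of the cross-validated ALASSO in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a suitable deterministic penalty, the residuals of the adaptive LASSO (ALASSO) estimate the error distribution as well as oracle residuals do. This paper determines what they estimate when the penalty is chosen by $K$-fold cross validation, the weights being computed once from a LASSO pilot. For a Gaussian design with polynomially many independent irrelevant covariates, the answer depends on one observable number, $\theta=2k\log(p/k)/n$, where $k$ is the size of the pilot model. The residuals estimate the law of $(\epsilon+\sigma\sqrt\theta N)/(1+\theta)$, with $N$ standard normal. The residual empirical process is equivalent to that of the oracle if and only if $\sqrt n\,\theta\to0$. We also obtain the limiting risk and the limiting coverage of prediction intervals. If the pilot is cross-validated too, penalties are not rescaled between fits, and $p=n^\nu$, then confidence bands break down at $\nu=K/2$ and prediction intervals at $\nu=K$. Rescaling the penalties per observation restores the functional oracle property for every $\nu$.

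*Keywords:* Cross validation; Oracle property; Prediction intervals; Residual empirical process; Spurious correlation.

## 1. Introduction

We work with the linear model
$$y_i=x_i'\beta+\epsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$
in which $\beta\in\mathbb R^p$ has $p_0$ nonzero components and $p$ may be much larger than $n$. The errors are iid with mean zero, variance $\sigma^2$ and distribution function (d.f.) $F$. The ALASSO of Zou (2006) fits (1.1) in two stages. With the LASSO as pilot, these are
$$\tilde\beta=\operatorname*{argmin}_b\ \|y-Xb\|^2+\lambda_0\|b\|_1,\qquad
\hat\beta(\lambda)=\operatorname*{argmin}_b\ \|y-Xb\|^2+\lambda\sum_j w_j|b_j|. \tag{1.2}$$
Here $w_j=|\tilde\beta_j|^{-\gamma}$ for a fixed $\gamma>0$, and $b_j=0$ is imposed when $\tilde\beta_j=0$.

Chatterjee, Gupta and Lahiri (2015), referred to below as [CGL15], established a *functional oracle property* for deterministic $\lambda$. It says that the ALASSO selects the right variables and that its residual empirical process has the same limit as that of least squares in the true model. They derived confidence bands for $F$ and prediction intervals (PIs) from it.

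Their simulations contain a failure that this theory does not address. At $(n,p)=(200,500)$, the nominal 90% band has coverage 0.936 with a well-chosen deterministic penalty, but 0.038 under cross validation (CV). The cross-validated 90% PI has coverage 0.504. If the residuals of the cross-validated ALASSO do not estimate $F$, what do they estimate?

We answer this question for the common form of CV, in which the weights are held fixed across folds. Let $\hat k$ be the number of variables selected by the pilot, and put
$$\hat\theta_n=\frac{2\hat k\log(p/\hat k)}{n},\qquad G_\theta=\text{the d.f. of }\ \frac{\epsilon_1+\sigma\sqrt\theta\,N}{1+\theta}, \tag{1.3}$$
where $N$ is an independent standard normal variable. For the type of design used in those simulations, the residual empirical distribution function (edf) is asymptotically $G_{\hat\theta_n}$. This holds for pilots ranging from very sparse fits to interpolation. When $\hat\theta_n$ stays bounded, the excess prediction risk is asymptotically $\sigma^2\hat\theta_n/(1+\hat\theta_n)^2$. Thus the second stage can turn a consistent pilot into an inconsistent estimator.

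We give three applications. The first is a necessary and sufficient condition for oracle behaviour of the residual process. The second is a formula for the coverage of PIs. The third treats CV at both stages, and rests on finding the exact first-order size of the cross-validated LASSO penalty.

We now describe the closest earlier work. Ambroise and McLachlan (2002) showed that selecting variables before CV biases it. Ballout et al. (2023) demonstrated the defect for the ALASSO numerically and recommended recomputing the weights within folds. We know of no limit theory for this defect. Fan et al. (2012) showed that refitting spurious variables biases the variance estimate by a term of order $\hat k\log p/n$. Related accounts of the cost of model search are given by Tibshirani (2015) and Fan et al. (2018). Our results give the exact effect on the whole residual distribution, including when this term is not small.

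For unpenalized fits, a drift of order $p/n$ in the residual edf was found by Portnoy (1986) and Mammen (1996). Residuals that behave like a scaled error plus a normal variable appear in El Karoui and Purdom (2018) and Bellec and Shen (2022), for one-stage convex estimators. Chetverikov et al. (2021) bound the risk and the model size of the cross-validated LASSO up to logarithmic factors, with penalties scaled per observation. In our narrower design, Theorem 5 gives the leading constant of the selected penalty, and Corollary 2 shows that such bounds on the model size depend on that scaling.

Section 2 contains the notation and conditions, and Section 3 the main results. Section 4 evaluates the limits numerically, Section 5 concludes, and Section 6 gives the proofs.

## 2. Background and conditions

### 2.1. Notation and conventions

Let $I=\{1,\dots,p_0\}$ be the support of $\beta$. For $v\in\mathbb R^p$, write $v^{(1)}$ and $v^{(2)}$ for its components in and outside $I$. Let $X_T$ consist of the columns of $X$ indexed by $T$. The Euclidean and operator norms are denoted by $\|\cdot\|$, and $\|v\|_\Sigma^2=v'\Sigma v$, where $\Sigma=\mathrm{Cov}(x_1)$. The Lévy distance is $d_{\rm L}$. Taking $G_\infty$ to be the point mass at zero makes $\theta\mapsto G_\theta$ continuous on $[0,\infty]$ in this distance.

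Let $S$ be the support of the pilot, so that $\hat k=|S|$. Put
$$r=y-X\tilde\beta,\qquad t=\frac{\lambda_0}{2\sigma\sqrt n},\qquad L=2\log(p/n).$$
For the designs below, almost surely, the pilot is unique and $X_S$ has full column rank for every $\lambda_0>0$ (Tibshirani, 2013). In particular $\hat k\le n$. Let $e(\lambda)=y-X\hat\beta(\lambda)$, and let $e^{\rm LS}$ be the residual vector from least squares on $X_S$.

Fix $K\ge2$ and split the sample into $K$ nonrandom folds of equal size. Let $P_l$ be the coordinate projection onto fold $l$. Fix $\kappa\in(0,1]$, and let $\hat\beta_{-l}(\lambda)$ be a minimizer of
$$\|(\mathbf I-P_l)(y-Xb)\|^2+\kappa\lambda\sum_jw_j|b_j|.$$
The choice $\kappa=1$ applies (1.2) unchanged to each training sample. The choice $\kappa=1-1/K$ keeps the penalty per observation constant. Define
$$\mathrm{CV}(\lambda)=\sum_{l=1}^K\|P_l\{y-X\hat\beta_{-l}(\lambda)\}\|^2,$$
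and let $\hat\lambda>0$ satisfy $\mathrm{CV}(\hat\lambda)\le(1+n^{-1})\inf_{\lambda>0}\mathrm{CV}(\lambda)$. The tolerance allows for an infimum at $\lambda\downarrow0$.

Write $\hat\beta=\hat\beta(\hat\lambda)$ and $\hat e=e(\hat\lambda)$. The edf of the entries of a vector $e$ is $F_e$. We set $\hat F_n=F_{\hat e}$ and $F_n=F_\epsilon$.

### 2.2. Conditions

**(C.1)** The $x_i$ are iid $N_p(0,\Sigma)$ with $\Sigma$ positive definite, and are independent of the errors. The d.f. $F$ does not depend on $n$, $\sigma>0$, and $E\epsilon_1^4<\infty$.

**(C.2)** (i) The penalty $\lambda_0$ is chosen, by any rule, from at most $n^{C_0}$ positive candidates, where $C_0$ is a constant. Each candidate is a function of $(X'X,X'y,y'y)$. (ii) $\lambda_0=o_P(n)$.

**(C.3)** $\Sigma=\mathrm{diag}(\Sigma_{11},\mathbf I_{p-p_0})$, where $p_0\ge1$, $\Sigma_{11}$ and $\beta^{(1)}$ are fixed. Further, $\log p/\log n\to\nu\in(1,\infty)$.

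**(C.4)** $F$ has a continuously differentiable density $f$, and both $xf(x)$ and $f'(x)$ tend to zero as $|x|\to\infty$.

Condition (C.2)(i) covers deterministic penalties, CV over a grid, and stopping the LASSO path at a prescribed model size. Part (ii) keeps the pilot from discarding relevant variables. No lower bound is placed on $\lambda_0$. The covariance in (C.3) has the form of design (S1) in [CGL15]. Condition (C.4) is needed only for results at the scale $n^{-1/2}$.

The following two results show that the failures described in Section 3 are due to CV. Every pilot allowed by (C.2) is good enough for a deterministic second stage.

**Proposition 2.1.** *Assume (C.1), (C.2)(ii) and (C.3), and let $\tau=\min(1,t/\sqrt L)$. Then $\|\tilde\beta-\beta\|\to_P0$ and $n^{-1/2}\|r/\tau-\epsilon\|\to_P0$.*

So the LASSO residuals may shrink, but they keep the shape of the errors. Consistency at the interpolating end of the path is known from Wang et al. (2022).

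**Proposition 2.2.** *Assume (C.1)–(C.4), and let $\lambda_n=\sqrt{n\log n}$. Then $\hat\beta(\lambda_n)$ has support $I$ with probability tending to one, and $\sqrt n\,\|F_{e(\lambda_n)}-F_n\|_\infty\to_P0$.*

The design is centered, so the oracle residual process is equivalent to $\sqrt n(F_n-F)$. Its limit is $\mathbb B\circ F$, where $\mathbb B$ is a Brownian bridge. Proposition 2.2 is therefore the functional oracle property in this setting.

## 3. Main results

### 3.1. What cross validation selects

The first result places no restriction on $\Sigma$, $\beta$ or $p$.

**Theorem 1.** *Assume (C.1) and (C.2)(i). Suppose that $P(I\subset S)\to1$ and $\hat k=o_P(n)$, and put $\delta_n^2=(\hat k+\log n)/n$. There is a constant $C$ such that, with probability tending to one,*
$$\|\hat e-e^{\rm LS}\|\le C\delta_n\|e^{\rm LS}\|,\qquad 1\le\frac{\mathrm{CV}(\hat\lambda)}{\|e^{\rm LS}\|^2}\le1+C\delta_n^2. \tag{3.1}$$
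*Moreover, $d_{\rm L}(\hat F_n,G_{\vartheta_n})\to_P0$, where $\vartheta_n=\|\epsilon\|^2/\|e^{\rm LS}\|^2-1$.*

Thus CV in effect switches off the second penalty. The pilot selects spurious variables because they fit the errors in every fold, so the held-out folds cannot expose them.

### 3.2. The limit of the residual edf

The quantity $\vartheta_n$ is unobservable. The next theorem identifies it, and also covers pilots whose size is comparable to $n$.

**Theorem 2.** *Assume (C.1)–(C.3).*

*(a) $d_{\rm L}(\hat F_n,G_{\hat\theta_n})\to_P0$, and $n^{-1}\mathrm{CV}(\hat\lambda)=\sigma^2/(1+\hat\theta_n)+o_P(1)$.*

*(b) If $\hat\theta_n=O_P(1)$, then*
$$\|\hat\beta-\beta\|_\Sigma^2=\frac{\sigma^2\hat\theta_n}{(1+\hat\theta_n)^2}+o_P(1).$$

*(c) If $\hat\theta_n\to_P\infty$ and $\hat k=o_P(n)$, then the edf of the standardized residuals $\sqrt n\,\hat e/\|\hat e\|$ converges in probability to the standard normal d.f. $\Phi$.*

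These formulas do not involve $\gamma$, $K$ or $\kappa$. At $\hat\theta_n=1$, CV reports a prediction error of $\sigma^2/2$, while the true value is $5\sigma^2/4$. Part (c) holds even for discrete errors, whose shape is still visible in the residuals of the pilot.

### 3.3. The boundary of the functional oracle property

Put $\Delta(x)=xf(x)+\sigma^2f'(x)/2$.

**Theorem 3.** *Assume (C.1)–(C.4).*

*(a) If $\hat\theta_n\to_P0$, then*
$$\|\hat F_n-F_n-\hat\theta_n\Delta\|_\infty=o_P(\hat\theta_n+n^{-1/2}).$$

*(b) $\sqrt n\,\|\hat F_n-F_n\|_\infty\to_P0$ if and only if $\sqrt n\,\hat\theta_n\to_P0$.*

*(c) If $\sqrt n\,\hat\theta_n\to_P\infty$, then $\sqrt n\,\|\hat F_n-F\|_\infty\to_P\infty$.*

The drift has the shape found by Portnoy (1986) and Mammen (1996) for least squares. Here each selected variable counts as $2\log(p/\hat k)$ parameters.

Let $q_\alpha$ be the $\alpha$-quantile of $\|\mathbb B\|_\infty$, and consider the band $J_\alpha=\{G:\sqrt n\|G-\hat F_n\|_\infty\le q_\alpha\}$. Theorem 3 and Donsker's theorem give the following.

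**Corollary 1.** *Assume (C.1)–(C.4) and $\sqrt n\,\hat\theta_n\to_Pc\in[0,\infty]$. If $c<\infty$, then $\sqrt n(\hat F_n-F)$ converges weakly to $\mathbb B\circ F+c\Delta$. The coverage of $J_\alpha$ tends to $\alpha$ if $c=0$, and to zero if $c=\infty$.*

### 3.4. Prediction intervals

Let $(x,y_x)$ be a new independent observation from the model. The level $\alpha$ PI of [CGL15] is
$$J_\alpha^0=\Big[x'\hat\beta+\hat F_n^{-1}\big(\tfrac{1-\alpha}2\big),\ x'\hat\beta+\hat F_n^{-1}\big(\tfrac{1+\alpha}2\big)\Big].$$
Define $c_\alpha(\infty)=0$ and, for finite $\theta$,
$$c_\alpha(\theta)=P\Big(G_\theta^{-1}\big(\tfrac{1-\alpha}2\big)\le\epsilon_1+\frac{\sigma\sqrt\theta}{1+\theta}N\le G_\theta^{-1}\big(\tfrac{1+\alpha}2\big)\Big).$$

**Theorem 4.** *Assume (C.1)–(C.3), and let $F$ be continuous. Then $c_\alpha$ is continuous on $[0,\infty]$, $c_\alpha(0)=\alpha$, and*
$$P(y_x\in J_\alpha^0\mid X,y)=c_\alpha(\hat\theta_n)+o_P(1).$$

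For normal errors the limit is
$$c_\alpha(\theta)=2\Phi\Big(\Phi^{-1}\big(\tfrac{1+\alpha}{2}\big)\sqrt{\tfrac{1+\theta}{1+3\theta+\theta^2}}\Big)-1. \tag{3.2}$$

### 3.5. Cross validation at both stages

We first relate the size of the pilot model to its penalty.

**Proposition 3.1.** *Assume (C.1) and (C.3). Suppose that $t^2/(2\log p)\to_P\omega\in[0,\infty)$, and put $\xi=\nu(1-\omega)$. Then*
$$\log\hat k/\log n\to_P\min\{\max(\xi,0),1\}.$$
*If $\xi>1$, then $\hat\theta_n\to_P\infty$. If $\xi<0$, then $P(S=I)\to1$.*

To first order, the band therefore fails when $t^2$ falls below $2\log(p/\sqrt n)$, and the PI fails when it falls below $2\log(p/n)$. For example, [CGL15] pair $\lambda_0=0.5\sqrt n$ with their deterministic penalties. If this pilot is followed by CV, both coverages tend to zero.

**Theorem 5.** *Assume (C.1) and (C.3). Let $\lambda_0$ minimize the $K$-fold CV error of the LASSO, with penalty $\kappa\lambda_0$ in the training fits, over a deterministic grid of $n^{o(1)}$ positive values. Suppose that for every $c>0$ the grid contains a point $(c+o(1))\sqrt{n\log n}$. Then*
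$$\frac{t^2}{2\log p}\to_P\frac{1-1/K}{\kappa^2}.$$

One such grid consists of the powers of $1+1/\log n$ in $[1,n^2]$. The theorem implies (C.2), so Proposition 3.1 and Theorems 2–4 yield the following.

**Corollary 2.** *Assume (C.4) and the conditions of Theorem 5.*

*(a) Let $\kappa=1$. If $\nu<K$, the pilot selects $p^{1/K+o_P(1)}$ variables. The coverage of $J_\alpha$ tends to $\alpha$ if $\nu<K/2$, and to zero if $\nu>K/2$. The coverage of $J_\alpha^0$ tends to $\alpha$ if $\nu<K$, and to zero if $\nu>K$.*

*(b) Let $\kappa<\sqrt{1-1/K}$, for example $\kappa=1-1/K$. Then, for every $\nu>1$, both stages select $I$ with probability tending to one, and the functional oracle property holds.*

Tuning the LASSO for prediction does not generally give consistent selection (Leng et al., 2006). In part (b), the penalty is tuned for a smaller sample. This inflates it by a constant factor, which is enough when $p$ grows polynomially.

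## 4. Numerical illustration

Table 1 evaluates Theorem 2 and (3.2). Its entries are limits, not simulation results.

**Table 1.** Limits for standard normal errors and $\alpha=0.9$.

| $\theta$ | 0 | 0.25 | 0.5 | 1 | 2 | 4 |
|---|---|---|---|---|---|---|
| Prediction error reported by CV | 1.00 | 0.80 | 0.67 | 0.50 | 0.33 | 0.20 |
| True prediction error | 1.00 | 1.16 | 1.22 | 1.25 | 1.22 | 1.16 |
| Coverage of the PI | 0.90 | 0.83 | 0.78 | 0.70 | 0.61 | 0.51 |

At $(n,p)=(200,500)$, the quantity $2k\log(p/k)/n$ is already 0.64 for $k=20$. The theory then suggests a collapse of the band together with a partial loss of coverage for the PI, which is the pattern in [CGL15].

The comparison is only qualitative. That paper does not report the pilot sizes or say whether the weights were recomputed within folds, and $p/n=2.5$ is small for our asymptotics. Corollary 2 also ignores factors $n^{o(1)}$, which matter at such sample sizes.

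## 5. Conclusion

Under CV with fixed weights, the size of the pilot model determines what the ALASSO residuals estimate. Oracle bands call for $\hat\theta_n\ll n^{-1/2}$, while $\hat\theta_n\ll1$ suffices for PIs. Both conditions involve only quantities known before the second stage is run.

All our results use a Gaussian design, and all except Theorem 1 use (C.3). We have not treated CV with recomputed weights, the band at $\nu=K/2$, or the PI at $\nu=K$. When $\hat k$ is comparable to $n$, we show that the residuals collapse but do not identify their standardized shape.

## 6. Proofs

By rescaling $y$, take $\sigma=1$. The letter $C$ denotes constants that do not depend on $n$. Put $u=\epsilon/\|\epsilon\|$.

We work on events $\Omega_n$ with $P(\Omega_n)\to1$. They include the high-probability bounds of Lemmas 2–4, any hypothesis of convergence in probability, and
$$\big|\|\epsilon\|^2/n-1\big|+\max_l\big|\|P_lu\|^2-1/K\big|+\|F_n-F\|_\infty\le\sqrt{\log n/n}. \tag{6.1}$$
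The $o(1)$ terms that define $\Omega_n$ are deterministic. To prove convergence in probability, it suffices to prove convergence along every sequence of outcomes in $\Omega_n$. By passing to subsequences, we may assume that $\hat\theta_n\to\theta\in[0,\infty]$.

We use four standard facts. In the first two, $\Gamma$ is an $m\times k$ standard Gaussian matrix and maxima are over unit vectors $v$.

**(T1)** A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $x$ with probability at most $e^{-x^2/2}$. Also, $\max_v|\|\Gamma v\|-\sqrt m|\le\sqrt k+x$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001).

**(T2)** If $\psi$ is continuous, $\zeta\sim N(0,\mathbf I_m)$ and $\chi\sim N(0,\mathbf I_k)$, then for either sign (Gordon, 1985),
$$E\max_v\{\pm(\|\Gamma v\|-E\|\zeta\|)-\psi(v)\}\le E\max_v\{\chi'v-\psi(v)\}.$$

**(T3)** For a class of sets $D$ of fixed finite VC dimension and any $C_1$, there is $C$ such that the empirical measure of an iid sample satisfies
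$$|\mathbb P_n(D)-P(D)|\le C\{\sqrt{P(D)\log n/n}+\log n/n\}$$
for all $D$, with probability at least $1-n^{-C_1}$ (Boucheron et al., 2005, Section 5).

**(T4)** A vector $\sum_jb_jz_j$ lies within $\|b\|_1\max_j\|z_j\|/\sqrt m$ of the span of at most $m$ of the $z_j$ with $b_j\neq0$ (Maurey's lemma; Pisier, 1981).

### 6.1. The second stage

**Lemma 1.** *Let $0<\lambda_1<\lambda_2$. Then*

*(i) $\|e(\lambda_2)-e(\lambda_1)\|^2\le\|e(\lambda_2)\|^2-\|e(\lambda_1)\|^2$, and $e(\cdot)$ is continuous;*

*(ii) $\|e(\lambda_2)-e^{\rm LS}\|\le(\lambda_2/\lambda_1)\|e(\lambda_1)-e^{\rm LS}\|$;*

*(iii) $\mathrm{CV}(\lambda)\ge\|e^{\rm LS}\|^2+\kappa^2\|e(\lambda)-e^{\rm LS}\|^2$ for every $\lambda>0$.*

**Proof.** Let $v_i=e(\lambda_i)-e^{\rm LS}$. This vector lies in the span of $X_S$, so $\|e(\lambda_i)\|^2=\|e^{\rm LS}\|^2+\|v_i\|^2$. The vector $2X_S'v_i/\lambda_i$ is a subgradient of the weighted $\ell_1$ norm at $\hat\beta(\lambda_i)$. Monotonicity of subgradients gives $(v_2/\lambda_2-v_1/\lambda_1)'(v_2-v_1)\le0$, that is,
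$$\lambda_1\|v_2-v_1\|^2\le(\lambda_2-\lambda_1)\,v_1'(v_2-v_1).$$
Hence $v_1'(v_2-v_1)\ge0$ and $\|v_2-v_1\|\le(\lambda_2/\lambda_1-1)\|v_1\|$. These give (i) and (ii).

The estimator $\hat\beta_{-l}(\lambda)$ minimizes the training criterion, while $\hat\beta(\kappa\lambda)$ minimizes that criterion plus the loss on fold $l$. The latter therefore has no larger loss on fold $l$. Summing over $l$ gives $\mathrm{CV}(\lambda)\ge\|e(\kappa\lambda)\|^2$, and (iii) follows from (ii). ∎

Let $\mathcal G$ be the $\sigma$-field generated by $\epsilon$, $X'X$ and $X'\epsilon$. For each candidate in (C.2)(i), the pilot and the path $\hat\beta(\cdot)$ are $\mathcal G$-measurable. Replacing $X$ by $OX$, for an orthogonal matrix $O$ that fixes $\epsilon$, preserves these generators and the law of $X$ given $\epsilon$. So the law of $X$ given $\mathcal G$ is invariant under such rotations.

For a subspace $E\subset\mathbb R^n$, let $\delta(E)$ be the maximum of $|\|P_lv\|^2-1/K|$ over folds $l$ and unit vectors $v\in E$.

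**Lemma 2.** *Assume (C.1) and (C.2)(i). With probability tending to one, for every candidate and every nonempty $T\subset S$,*
$$\delta\big(\mathrm{span}(\epsilon,X_T)\big)^2\le C\big\{|T|\big(1+\log(\hat k/|T|)\big)+\log n\big\}/n.$$

**Proof.** Condition on $\mathcal G$ and let $m=|T|$. By invariance, the subspace is distributed as the column space of $M=[u,\Gamma/\sqrt n]$, where $\Gamma$ is standard Gaussian with at most $m$ columns.

Put $\eta=(\sqrt m+\sqrt{\log n}+x)/\sqrt n$, and first suppose that $\eta$ is below a small constant. Apply (6.1) to $u'P_lu$, and (T1) to $\Gamma'P_lu$ and $P_l\Gamma$. This gives $\|M'P_lM-\mathbf I/K\|\le C\eta$ for all $l$, with probability at least $1-Ce^{-x^2}$. Summing over $l$ gives $\|M'M-\mathbf I\|\le C\eta$, and hence $\delta\le C\eta$. For larger $\eta$ this bound is trivial, since $\delta\le1$.

Take $x^2=m(1+\log(\hat k/m))+(C_0+2)\log n$, and use a union bound over $T$, $m$ and the candidates. ∎

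For $e\in\mathbb R^n$, define $A(e)=\epsilon'e/\|\epsilon\|^2$ and $B(e)=\|e-A(e)\epsilon\|/\sqrt n$. For $a=(a_1,a_2)$, let $H_a$ be the d.f. of $a_1\epsilon_1+a_2N$, and put
$$\pi(a)=\sup_xP\big(\mathbb 1(\epsilon_1\le x)\ne\mathbb 1(a_1\epsilon_1+a_2N\le x)\big).$$

We form a collection $\mathcal E$ of residual vectors. For each candidate, include $e^{\rm LS}$. For each candidate and each integer $0\le i\le n^6$, also include $e(\lambda)$ for the first positive rational $\lambda$, in a fixed enumeration, with $i\le n^4\|e(\lambda)\|^2<i+1$, if there is one. The size of $\mathcal E$ is polynomial in $n$.

**Lemma 3.** *Assume (C.1) and (C.2)(i). With probability tending to one, for each $e\in\mathcal E$ there is a pair $a$ such that*
$$|a_1-A(e)|+|a_2-B(e)|\le CB(e)\sqrt{\log n/n},$$
$$\|F_e-F_n-(H_a-F)\|_\infty\le C\{\sqrt{\pi(a)\log n/n}+\log n/n\}.$$

**Proof.** Given $\mathcal G$, the vector $e-A(e)\epsilon$ is uniform on a sphere in $u^\perp$. Let $\zeta\sim N(0,\mathbf I_n)$ be independent of $\mathcal G$. Then $(\epsilon,e)$ has the same law as $(\epsilon,a_1\epsilon+a_2\zeta)$, where
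$$a_2=\frac{B(e)\sqrt n}{\|\zeta-uu'\zeta\|},\qquad a_1=A(e)-\frac{a_2\,u'\zeta}{\|\epsilon\|}.$$
The first bound follows from (T1) and (6.1). For the second, apply (T3) to the iid pairs $(\epsilon_i,\zeta_i)$ and to set differences of two half-planes. On the event (6.1), both failure probabilities can be made smaller than any prescribed power of $1/n$. A union bound over $\mathcal E$ completes the proof. ∎

**Proof of Theorem 1.** The space $E=\mathrm{span}(\epsilon,X_S)$ contains $e^{\rm LS}$, and $\delta(E)\le C\delta_n\to0$ by Lemma 2. Hence
$$|v_1'P_lv_2-v_1'v_2/K|\le C\delta_n\|v_1\|\|v_2\|,\qquad v_1,v_2\in E. \tag{6.2}$$
In particular, $X_S$ has full column rank on each training sample. So $\hat\beta_{-l}(\lambda)$ tends to the training least squares estimator as $\lambda\downarrow0$.

The residual vector of that estimator on all $n$ observations is $e^{\rm LS}-v_l$, where $v_l\in\mathrm{span}(X_S)$ and $v_l'(\mathbf I-P_l)(e^{\rm LS}-v_l)=0$. Since $v_l'e^{\rm LS}=0$, (6.2) gives $\|v_l\|\le C\delta_n\|e^{\rm LS}\|$. A second use of (6.2) gives
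$$\|P_l(e^{\rm LS}-v_l)\|^2\le\|P_le^{\rm LS}\|^2+C\delta_n^2\|e^{\rm LS}\|^2.$$
Thus $\mathrm{CV}(\hat\lambda)\le(1+C\delta_n^2)\|e^{\rm LS}\|^2$, and (3.1) follows from Lemma 1(iii).

Because $I\subset S$, the vector $e^{\rm LS}$ is an orthogonal projection of $\epsilon$. With $\rho=1/(1+\vartheta_n)$, this gives
$$A(e^{\rm LS})=\rho,\qquad B(e^{\rm LS})^2=\rho(1-\rho)\|\epsilon\|^2/n. \tag{6.3}$$
Lemma 3 now yields $d_{\rm L}(F_{e^{\rm LS}},G_{\vartheta_n})\to0$. The same holds for $\hat F_n$, since $\|\hat e-e^{\rm LS}\|^2=o(n)$. ∎

### 6.2. The variables selected by the pilot

From now on assume (C.1) and (C.3). Let $Z$ be the matrix of the columns $z_j$, $j\notin I$, of $X$. Write
$$\bar X=X\Sigma^{-1/2}=ug'+W,\qquad g=\bar X'u.$$
Given $\epsilon$, the vector $g$ is standard Gaussian, and $W$ is an independent standard Gaussian matrix with columns in $u^\perp$. Put $D_T=\max_{\|v\|=1}|\|W_Tv\|-\sqrt n|$.

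We add to $\Omega_n$ the elementary bounds $\|y\|\le n$, $\max_j\|z_j\|\le2\sqrt n$ and
$$X_I'X_I/n=\Sigma_{11}+o(1),\quad \|X_I'\epsilon\|=o(\sqrt{n\log n}),\quad \max_{j\notin I}\|X_I'z_j\|\le C\sqrt{n\log n}. \tag{6.4}$$

In the next lemma, part (a) uses Gordon's inequality in the manner of Koehler et al. (2021). Part (b) is an inradius bound of the kind due to Gluskin (1989).

**Lemma 4.** *The following hold with probability tending to one, with uniform $o(1)$ terms.*

*(a) For all $c\in\mathbb R$ and $h\in\mathbb R^p$, with $M=(c^2+\|h\|_\Sigma^2)^{1/2}$,*
$$\big|\|c\epsilon-Xh\|-\sqrt n\,M\big|\le o(\sqrt n)M+\sqrt L\,\|h^{(2)}\|_1.$$

*(b) $\|Z'v\|_\infty\ge(1-o(1))\sqrt L\,\|v\|$ for all $v\in\mathbb R^n$.*

*(c) $\|g_T\|^2+D_T^2\le(2+o(1))\,k\log(p/k)$ whenever $1\le|T|=k\le n$.*

*(d) For $1\le m\le n$, the $m$th largest of the $g_j^2$, $j\notin I$, is $(2+o(1))\log(p/m)$.*

**Proof.** (a) By rotation invariance we may replace $\epsilon$ by $\|\epsilon\|\zeta/\|\zeta\|$, with $\zeta$ an independent standard Gaussian vector. Here $\|\epsilon\|/\|\zeta\|\to_P1$. Apply (T2) to $\Gamma=[\zeta,\bar X]$ with $\psi(v)=\sqrt L\|v\|_1$. The right side of (T2) is at most
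$$\big\{(p+1)E(|N|-\sqrt L)_+^2\big\}^{1/2}\le C\{pe^{-L/2}L^{-3/2}\}^{1/2}=o(\sqrt n).$$
By (T1), $|\|\Gamma v\|-\sqrt n|\le o(\sqrt n)+\sqrt L\|v\|_1$ for all unit $v$. The first $p_0+1$ coordinates contribute only $O(\sqrt L)$ to the last term.

(b) Fix $\eta\in(0,1)$ and a unit vector $v$. The probability that $\|Z'v\|_\infty^2<(1-\eta)L$ is at most
$$\exp\{-(p-p_0)P(N^2\ge(1-\eta)L)\}=\exp\{-n^{1+\eta(\nu-1)+o(1)}\}.$$
Take a union bound over a $1/n$-net of the sphere with at most $(3n)^n$ points. Extend to all $v$ using $\|z_j\|\le2\sqrt n$, and let $\eta\downarrow0$ slowly.

(c) The quantity $(\|g_T\|^2+D_T^2)^{1/2}$ is a 1-Lipschitz function of $(g_T,W_T)$. Its mean is at most $C\sqrt k$ by (T1). Apply (T1) with $x^2=2k\{1+\log(p/k)+\log\log n\}$. The union bound over all $T$ is at most $\sum_k(\log n)^{-k}\to0$. Since $\log(p/k)\asymp\log n$, the claim follows.

(d) The upper bound follows from (c). For fixed $c\in(0,\nu)$, the number of $j\notin I$ with $g_j^2>2(\nu-c)\log n$ is binomial with mean $n^{c+o(1)}$. It therefore equals $n^{c+o_P(1)}$. Using a finite, arbitrarily fine set of values of $c$ gives the lower bound. ∎

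In what follows, $h=\tilde\beta-\beta$, so that $r=\epsilon-Xh$. The optimality conditions for the pilot are
$$X'r=\sqrt n\,t\,s,\qquad \|s\|_\infty\le1,\qquad s_j=\operatorname{sgn}\tilde\beta_j\ \ (j\in S). \tag{6.5}$$
By Lemma 4(b), they imply
$$\sqrt n\,t\ge(1-o(1))\sqrt L\,\|r\|. \tag{6.6}$$

**Proof of Proposition 2.1.** Put $R=\|r\|/\sqrt n$, $V=\sqrt{L/n}\,\|h^{(2)}\|_1$ and $M=(1+\|h\|_\Sigma^2)^{1/2}$. Lemma 4(a) gives $R+V\ge(1-o(1))M$.

By Lemma 4(b), the convex hull of the $\pm z_j$ contains the ball of radius $(1-o(1))\sqrt L$. So $\epsilon=Zv^*$ for some $v^*$ with $\|v^*\|_1\le(1+o(1))\sqrt{n/L}$. Compare the LASSO criterion at $\tilde\beta$ and at $(\beta^{(1)},(1-\tau)v^*)$. Since $t/\sqrt n=o(\tau)$ and $(t/\sqrt L)(1-\tau)=\tau(1-\tau)$, we obtain
$$R^2+2\tau V\le\tau^2+2\tau(1-\tau)+o(\tau)M.$$
Equivalently, $(R-\tau)^2+2\tau(R+V-1)\le o(\tau)M$. Together with the lower bound on $R+V$, this gives
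$$\|h\|_\Sigma\to0,\qquad R=\tau+o(1),\qquad V=1-\tau+o(1). \tag{6.7}$$

If $\tau=1$, Lemma 4(a) with $c=0$ gives $\|r-\epsilon\|=\|Xh\|=o(\sqrt n)$. If $\tau<1$, then (6.6) gives $R\le(1+o(1))\tau$. In that case (6.5) and (6.7) give
$$\epsilon'r/n=R^2+h'X'r/n=R^2+\tau V+o(\tau)=\tau+o(\tau).$$
Expanding $\|r/\tau-\epsilon\|^2/n$ shows that it tends to zero. ∎

In particular, for large $n$ we have $I\subset S$, the weights on $I$ are bounded, and the other weights tend to infinity uniformly. We also have
$$\big\|r/\|r\|-u\big\|\to0. \tag{6.8}$$

The next lemma is the main step. The selected columns are so strongly correlated with $\epsilon$ that $\|g_S\|^2$ uses up the whole of the bound in Lemma 4(c). Their components orthogonal to $\epsilon$ must then be nearly orthogonal to each other.

**Lemma 5.** *Assume (C.2)(ii). If $\hat\theta_n\to\theta<\infty$, then $D_S=o(\sqrt n)$ and*
$$\vartheta_n=\hat\theta_n+o(\hat\theta_n+n^{-1/2}).$$
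*If $\theta=0$, then also $t^2\ge(2-o(1))\log(p/\hat k)$.*

**Proof.** Write $k=\hat k$ and $S_2=S\setminus I$. The matrices $X_S$ and $\bar X_S$ have the same span, and $\bar X_S'\bar X_S=g_Sg_S'+W_S'W_S$. When $D_S<\sqrt n$, the Sherman–Morrison formula gives $\vartheta_n=g_S'(W_S'W_S)^{-1}g_S$. For the first assertion it therefore suffices to prove
$$D_S=o(\sqrt n),\qquad \|g_S\|^2/n=\hat\theta_n+o(\hat\theta_n+n^{-1/2}). \tag{6.9}$$

*Case $\theta>0$.* Here $k\asymp n/\log n$, so $n\hat\theta_n\sim kL$. Lemma 4(c) gives $\|\bar X_S\|=O(\sqrt n)$. By (6.8), (6.5) and (6.6),
$$\|g_S\|\ge\|Z_{S_2}'u\|\ge\frac{\|Z_{S_2}'r\|}{\|r\|}-o(\sqrt n)\ge(1-o(1))\sqrt{kL}.$$
Comparison with Lemma 4(c) proves (6.9).

*Case $\theta=0$.* Lemma 4(c) gives $D_S=o(\sqrt n)$ and the upper bound on $\|g_S\|$. Put $\ell^2=2\log(p/k)$. By Lemma 4(d), there is a set $T$ of $k$ indices outside $S$ on which $|g_j|\ge(1-o(1))\ell$.

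For $U=S\cup T$, Lemma 4(c) gives $\|\bar X_U'\bar X_U/n-\mathbf I\|\to0$. Then (6.5), restricted to $S$, gives $\sqrt n\|h\|\le C\sqrt k(\ell+t)$. On the coordinates in $S_2\cup T$, we can therefore write (6.5) as
$$(\|\epsilon\|/\sqrt n)\,g=ts+\sqrt n\,h+\text{a vector of norm }o\big(\sqrt k(\ell+t)\big).$$
On $T$ we have $h_j=0$ and $|s_j|\le1$. This forces $t\ge(1-o(1))\ell$, which is the last assertion.

On $S_2$, the numbers $s_j=\pm1$ and $h_j$ have the same sign. Hence $\|g_S\|\ge t\sqrt{k-p_0}-o(t\sqrt k)$, which proves (6.9) if $k\to\infty$. If $k$ stays bounded, both $\|g_S\|^2/n$ and $\hat\theta_n$ are $O(\log n/n)$, and (6.9) holds again. ∎

### 6.3. Limits of the residual edf

**Proof of Theorem 2.** *Case $\theta<\infty$.* Here $\hat k=o(n)$, so (a) follows from Theorem 1 and Lemma 5. The component of $\hat e$ orthogonal to $\epsilon$ is $-W\Sigma^{1/2}(\hat\beta-\beta)$, and $\Sigma^{1/2}(\hat\beta-\beta)$ is supported on $S$. Since $D_S=o(\sqrt n)$, we get $\|\hat\beta-\beta\|_\Sigma=(1+o(1))B(\hat e)$. Part (b) follows from (3.1) and (6.3).

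*Case $\theta=\infty$.* We exhibit a penalty with $\mathrm{CV}(\lambda)=o(n)$. Put $m_0=\lfloor n/\sqrt L\rfloor$ and $m=\min(m_0,\hat k-p_0)$, so that $mL/n\to\infty$. Let $T$ consist of the $m$ indices in $S\setminus I$ with the smallest weights, and put $\bar w=\max_{j\in T}w_j$.

Let $\bar z=m^{-1}\sum_{j\in T}s_jz_j$. Lemma 4(a) gives $\|\bar z\|\le(1+o(1))\sqrt L$. On the other hand, (6.5) and (6.6) give $\bar z'r/\|r\|\ge(1-o(1))\sqrt L$. Hence $\|\bar z/\sqrt L-r/\|r\|\|\to0$.

Let $b^*$ equal $\beta$ on $I$, equal $\sqrt{n/L}\,s_j/m$ on $T$, and vanish elsewhere. By (6.8),
$$\|y-Xb^*\|^2=\|\epsilon-\sqrt{n/L}\,\bar z\|^2\le\eta_nn$$
for some positive $\eta_n\to0$. The weights on $I$ are eventually below $\bar w$, so $\sum_jw_j|b_j^*|\le2\bar w\sqrt{n/L}$.

Choose $\lambda$ so that $\kappa\lambda\bar w\sqrt{n/L}=\eta_nn$, and let $b=\hat\beta_{-l}(\lambda)$. The training criterion is at most $3\eta_nn$ at $b^*$, and hence at $b$. Since $w_j\ge\bar w$ outside $I\cup T$,
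$$\|(\mathbf I-P_l)(y-Xb)\|^2\le3\eta_nn,\qquad \sum_{j\notin I\cup T}|b_j|\le3\sqrt{n/L}.$$

Apply (T4), with $m_0$ terms, to the part of $Xb$ outside $I\cup T$. It shows that $y-Xb$ is within $C\sqrt n\,L^{-1/4}$ of a vector $v\in\mathrm{span}(\epsilon,X_U)$, where $U\subset S$ and $|U|\le p_0+2m_0$. By Lemma 2 and $\hat k\le n$, this subspace has $\delta\to0$. As $\|(\mathbf I-P_l)v\|=o(\sqrt n)$, it follows that $\|v\|=o(\sqrt n)$. Thus $\|y-Xb\|=o(\sqrt n)$ for each fold.

Consequently $\mathrm{CV}(\hat\lambda)=o(n)$. Lemma 1(iii) gives $\|\hat e\|^2\le\kappa^{-2}\mathrm{CV}(\hat\lambda)=o(n)$, which proves (a).

For (c), note that $\|e^{\rm LS}\|^2=o(n)$, so $\rho\to0$ in (6.3). Also $\rho>0$ almost surely when $\hat k<n$. The pair that Lemma 3 attaches to $e^{\rm LS}$ thus has $a_1/a_2\to0$ and $a_2\sim\|e^{\rm LS}\|/\sqrt n$. Hence the edf of $\sqrt n\,e^{\rm LS}/\|e^{\rm LS}\|$ tends to $\Phi$. By (3.1), so does that of $\sqrt n\,\hat e/\|\hat e\|$. ∎

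**Lemma 6.** *Assume (C.1)–(C.4). Let $0\le\theta_n\to0$ and $d_n=\theta_n+n^{-1/2}$. If $e=e(\lambda)$ satisfies $1-A(e)=\theta_n+o(d_n)$ and $B(e)^2=\theta_n+o(d_n)$, then $\|F_e-F_n-\theta_n\Delta\|_\infty=o(d_n)$.*

**Proof.** We have $\|e(\cdot)\|\le\|y\|\le n$. By Lemma 1(i), there is $\bar e\in\mathcal E$ with $\|e-\bar e\|\le n^{-2}$. Since $\log n/n=o(d_n)$, the pair that Lemma 3 attaches to $\bar e$ satisfies $1-a_1=\theta_n+o(d_n)$ and $a_2^2=\theta_n+o(d_n)$.

The functions $xf(x)$ and $f'(x)$ are continuous and vanish at infinity. Taylor expansion therefore gives, uniformly in $x$,
$$H_a(x)=EF\Big(\frac{x-a_2N}{a_1}\Big)=F(x)+(1-a_1)xf(x)+\tfrac12a_2^2f'(x)+o(d_n).$$
Similarly $\pi(a)\le C(|1-a_1|+|a_2|)=O(\sqrt{d_n})$. The remainder in Lemma 3 is then $O(d_n^{1/4}\sqrt{\log n/n})$, which is $o(d_n)$ because $d_n\ge n^{-1/2}$. This proves the claim for $\bar e$.

Finally, $F_{\bar e}(x-n^{-2})\le F_e(x)\le F_{\bar e}(x+n^{-2})$. The function $\Delta$ is uniformly continuous. By (T3), we may also require on $\Omega_n$ that every interval of length $2n^{-2}$ has $F_n$-mass $O(\log n/n)$. The claim for $e$ follows. ∎

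**Proof of Theorem 3.** Suppose that $\hat\theta_n\to0$, and put $d_n=\hat\theta_n+n^{-1/2}$. Lemma 5 gives $1-\rho=\hat\theta_n+o(d_n)$.

Let $v=\hat e-e^{\rm LS}$. By (3.1), $\|v\|^2/n=O(\delta_n^2)=o(d_n)$, because $\hat k/n=O(\hat\theta_n/\log n)$. As $v$ lies in the span of $X_S$,
$$|\epsilon'v|\le\sqrt{1-\rho}\,\|\epsilon\|\|v\|=o(nd_n).$$
By (6.3), the hypotheses of Lemma 6 hold for $\hat e$ with $\theta_n=\hat\theta_n$. This proves (a) and the sufficiency in (b).

We have $\Delta\not\equiv0$, since otherwise $F$ would be normal with variance $1/2$. We also have $G_\theta\ne F$ for $\theta>0$, since $G_\theta$ has variance $1/(1+\theta)$. Consider outcomes with $\sqrt n\,\hat\theta_n\ge c>0$. Using (a) if $\theta=0$, and Theorem 2(a) otherwise, we get
$$\liminf\sqrt n\,\|\hat F_n-F_n\|_\infty\ge c\|\Delta\|_\infty.$$
This proves the necessity in (b). It also proves (c), because $c$ is arbitrary and $\sqrt n\|F_n-F\|_\infty=O_P(1)$. ∎

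**Proof of Proposition 2.2.** The rescaling to $\sigma=1$ changes $\lambda_n$ only by a constant factor. Let $b$ minimize the ALASSO criterion among vectors supported on $I$, and put $e=y-Xb$. The weights on $I$ are bounded, so (6.4) gives $\|b-\beta\|=O(\sqrt{\log n/n})$.

By (6.4) and Lemma 4(d),
$$\max_{j\notin I}|z_j'e|=O(\sqrt{n\log n})=o\big(\lambda_n\min_{j\notin I}w_j\big).$$
Thus $b$ satisfies all the optimality conditions, and $\hat\beta(\lambda_n)=b$ has support $I$. Both $1-A(e)$ and $B(e)^2$ are $O(\log n/n)$. Apply Lemma 6 with $\theta_n=0$. ∎

**Proof of Theorem 4.** Given the data, $y_x-x'\hat\beta$ is distributed as the sum of a new error and an independent $N(0,\|\hat\beta-\beta\|_\Sigma^2)$ variable.

If $0<\theta<\infty$, then $G_\theta$ is continuous and strictly increasing. The quantiles of $\hat F_n$ converge by Theorem 2(a), and the coverage tends to $c_\alpha(\theta)$ by Theorem 2(b).

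If $\theta=0$, then $\hat F_n$ and the d.f. of the prediction error both converge uniformly to $F$. The coverage then tends to $\alpha$.

If $\theta=\infty$, the length of the PI tends to zero. So does its coverage, because $F$ is uniformly continuous.

The same three arguments show that $c_\alpha$ is continuous. ∎

### 6.4. The penalty of the pilot

Write $c_j=z_j'\epsilon/\sqrt n=(1+o(1))g_j$ for $j\notin I$.

**Lemma 7.** *Fix $\eta\in(0,1)$, and put $s_0=\operatorname{sgn}\beta^{(1)}$ and $D=s_0'\Sigma_{11}^{-1}s_0$. There is $c>0$ such that the following hold on $\Omega_n$, for large $n$ and uniformly in $t>0$.*

*(a) If $t^2\le2(1-\eta)\log p$, then $n\|h\|_\Sigma^2\ge n^c$.*

*(b) If $t^2\ge2(1+\eta)\log p$, then $S\subset I$ and $n\|h\|_\Sigma^2\ge\min\{(1-o(1))Dt^2,\,cn\}$. If also $t\le\log n$, then $S=I$ and $n\|h\|_\Sigma^2=(1+o(1))Dt^2$.*

**Proof.** (a) By Lemma 4(d), there is a set $T$ of $m=\lceil n^{\eta/2}\rceil$ indices with $|c_j|\ge t+1$. For these, (6.5) gives $|z_j'Xh|\ge\sqrt n$. Since $\|Z_T\|\le C\sqrt n$ by Lemma 4(c), we get $\|Xh\|^2\ge m/C$. Also $\|h^{(2)}\|_1\le\sqrt n\|h\|_\Sigma$, because $\hat k\le n$. So Lemma 4(a) gives $\|Xh\|^2\le CnL\|h\|_\Sigma^2$, and (a) follows.

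(b) Consider the LASSO restricted to $I$. Its error satisfies $X_I'X_Ih^{(1)}=X_I'\epsilon-\sqrt n\,ts^{(1)}$, so $\|h\|\le Ct/\sqrt n$. By (6.4) and Lemma 4(d), its residual satisfies
$$\max_{j\notin I}|z_j'r|/\sqrt n\le(1+o(1))\sqrt{2\log p}+Ct\sqrt{\log n/n}<t.$$
It is therefore the unrestricted LASSO. If $\|h\|<\min_{j\in I}|\beta_j|$, which holds when $t\le\log n$, then $s^{(1)}=s_0$ and $n\|h\|_\Sigma^2=(1+o(1))Dt^2$. Otherwise $n\|h\|_\Sigma^2\ge cn$. ∎

**Proof of Proposition 3.1.** The claim for $\xi<0$ is Lemma 7(b). If $\xi>1$, then $\lim\tau<1$. By (6.7), $V$ stays away from zero while $\|h\|\to0$. Since $V^2\le\hat\theta_n\|h\|^2$, we get $\hat\theta_n\to\infty$.

Next we bound $\hat k$ from below. If $\theta>0$, then $\hat k=n^{1-o(1)}$. If $\theta=0$, the last assertion of Lemma 5 gives $\hat k\ge n^{\xi-o(1)}$. Also $1\le\hat k\le n$.

It remains to bound $\hat k$ from above when $0\le\xi<1$. Put
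$$Q=t+\Big\{\sum_{j\notin I}(|c_j|-t+1)_+^2\Big\}^{1/2}.$$
By Lemma 4(d), the sum has at most $n^{\xi+o(1)}$ nonzero terms, each $O(\log n)$. Hence $Q^2\le n^{\xi+o(1)}=o(n/L)$.

From $\|Xh\|^2=h'X'\epsilon-h'X'r$, together with (6.4) and (6.5), we obtain
$$\|Xh\|^2+\sqrt n\,\|h^{(2)}\|_1\le C\sqrt n\,Q\|h\|_\Sigma.$$
Thus $\sqrt L\|h^{(2)}\|_1=o(\sqrt n)\|h\|_\Sigma$. Lemma 4(a) then gives $\|Xh\|\ge(1-o(1))\sqrt n\|h\|_\Sigma$, and so $\|Xh\|\le CQ$.

For $j\in S\setminus I$, (6.5) implies $1\le(|c_j|-t+1)_++|z_j'Xh|/\sqrt n$. Take any $T\subset S\setminus I$ with $|T|\le n/L$. Lemma 4(c) gives $\|Z_T\|\le C\sqrt n$, so summing squares over $T$ gives $|T|\le CQ^2$. As $Q^2=o(n/L)$, it follows that $\hat k\le p_0+CQ^2$. ∎

**Proof of Theorem 5.** Each training sample satisfies (C.1) and (C.3). Its standardized penalty is $t_*=\kappa t/\sqrt{1-1/K}$. Let $h_l$ be the error of the LASSO fitted without fold $l$.

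Condition on that training sample and on $\epsilon$. For each grid point, the restriction of $Xh_l$ to fold $l$ is $\|h_l\|_\Sigma$ times a standard Gaussian vector. The grid has $n^{o(1)}$ points, so a union bound gives, uniformly over it,
$$\|P_l(\epsilon-Xh_l)\|^2-\|P_l\epsilon\|^2=(1+o_P(1))\frac nK\|h_l\|_\Sigma^2+o_P(\sqrt{n\log n})\|h_l\|_\Sigma.$$
Wherever Lemma 7 applies to the training samples, $n\|h_l\|_\Sigma^2$ is at least a positive multiple of $\log n$. At such grid points the CV error of the LASSO is therefore
$$\|\epsilon\|^2+(1+o_P(1))\frac nK\sum_l\|h_l\|_\Sigma^2.$$

Fix $\eta\in(0,1)$. The grid contains a point with $t_*^2=(2+\eta+o(1))\log p$, to which Lemma 7(b) applies with $\eta/4$ in place of $\eta$. By Lemma 7, with probability tending to one, this point has smaller CV error than every grid point with $|t_*^2/(2\log p)-1|\ge\eta$. Hence $t_*^2/(2\log p)\to_P1$ at the minimizer, which is the assertion. ∎
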